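# Certifying Prediction Consistency from a Single LoRA Fine-Tuning Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning with a new seed can change an individual prediction. The guarantee known for local stability scores assumes that all fine-tuned models, including the unseen ones, stay close to a common target. We show that LoRA admits a single-run guarantee with no such assumption.

Take the range of the prediction as the standard Gaussian matrix that initializes the adapters moves in a ball of radius $t$ around its observed value, with other randomness held fixed. Allow any network, any data, and any optimizer that respects the sign and permutation symmetries of the adapters, as SGD and Adam do. Then $t=2.3$ gives a 95% prediction interval for an independently initialized run. At rank $r$, each side fails with probability at most $\Phi(-t)+Cr^{-c}$, with absolute constants $C,c>0$. This follows from a new, asymptotically sharp Gaussian isoperimetric inequality for sets with these symmetries.

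Given local derivative bounds for the training steps, the range can be enclosed using one trajectory. For smooth problems of bounded effective dimension, a fixed number of gradient steps and nondegenerate variance, the computed interval has asymptotically exact coverage as $r\to\infty$.

## 1. Introduction

Language models fine-tuned on small tabular datasets are being considered for decisions in finance and medicine. Two runs can reach the same accuracy and still decide an individual case differently. Hamman et al. (2025) call this *fine-tuning multiplicity*. Since measuring it directly takes many runs, they score each prediction by sampling one model near the input.

Their guarantee assumes that every fine-tuned model is close to a common target, in value and gradient, on average near the input. They note that the resulting error term is not directly computable. The assumption concerns exactly the runs that one hopes to avoid. This leaves the central question open: *can one run certify what another run will predict, without assuming that the runs are alike?*

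We answer it by moving the local neighborhood from the test input to the seed. If the initialization has $D$ entries, an independent seed lies at distance about $\sqrt{2D}$. A ball of constant radius nevertheless suffices. Our contributions are as follows.

- **A guarantee for arbitrary networks and data.** Using only the symmetries of LoRA training, we show that radius $2.3$ gives 95% coverage over initializations at every rank. The required radius tends to $1.96$ as the rank grows. Independent minibatch draws can be included at an explicit extra cost (Theorem 1).

- **A sharp isoperimetric inequality.** Sets of matrices invariant under signed permutations of rows expand $\sqrt2$ times as fast as Gaussian half-spaces. The error is polynomially small in the number of rows and independent of their length (Theorem 2). This is the main technical result.

- **Computation from one trajectory.** Given local derivative bounds, one reverse pass through training and a scalar recursion yield a valid interval. Convexity is not needed (Proposition 1).

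- **Exactness.** For smooth, nondegenerate problems of bounded effective dimension and fixed training length, this interval asymptotically matches the one built from the true variance across seeds. In particular, $1.96$ cannot be lowered (Theorem 3).

***Related Works:*** Predictive multiplicity was formalized by Marx et al. (2020). Black et al. (2022) obtain consistency guarantees from many trained models, and Hsu et al. (2024) explore competing models by dropout. Banerjee et al. (2026) combine local variability with ensemble margins, under stability and smoothness assumptions. Eaton et al. (2026) bound average disagreement for particular learning procedures.

Concentration of measure has been used to show that small perturbations can change a learner's output (Mahloujifar et al., 2019). Our basic reduction is the contrapositive of that argument. Classical Gaussian isoperimetry (Sudakov & Tsirelson, 1974; Borell, 1975) then gives failure probability $\Phi(-t/\sqrt2)$, which is never asymptotically exact in the setting of Theorem 3. Our explicit bound for all ranks uses the wave-equation method of Friedman & Tillich (2000). Differentiating through training follows Maclaurin et al. (2015), and bounds are propagated through training by Sosnin et al. (2024).

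For centrally symmetric sets, the factor $\sqrt2$ is known at the level of exponential moments (Lehec, 2008). Symmetric isoperimetry is studied in Gaussian space by Barchiesi & Julin (2020) and solved in projective space by Viana (2023). Central symmetry alone does not give Theorem 2, as a slab shows. The principle that many weak coordinates force Gaussian behavior comes from Mossel et al. (2010). Our induction over rows follows Bobkov (1997) and is related to De et al. (2013). The new step is a one-row inequality that tolerates rare large jumps.

**Preliminaries:** LoRA (Hu et al., 2022) adds a rank-$r$ product $B_iA_i$ to each adapted weight matrix. Initially $B_i=0$, and $A_i$ is a fixed multiple of a standard Gaussian matrix $\Xi_i$. We write $\Xi$ for the collection of these matrices and $\xi_1,\dots,\xi_N$ for all their rows. The remaining randomness $\omega=(\omega_0,\dots,\omega_{T-1})$ is independent of $\Xi$ and consists of independent draws, one per training step.

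Fix the training data and a test input. Let $F(\Xi,\omega)$ be the real-valued score of the trained model at that input, such as its logit. We assume that $F$ is Borel and complete all probability spaces.

The Euclidean or Frobenius norm is $|\cdot|$, and $\nabla_j$ is the gradient in row $j$. We write $\gamma$ for standard Gaussian measure, $\Phi$ and $\varphi$ for the normal distribution function and density, and $I=\varphi\circ\Phi^{-1}$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

## 2. Multiplicity in LoRA Fine-Tuning

A *rerun* has score $F'=F(\Xi',\omega')$, where $\Xi'$ is an independent initialization. It either shares $\omega$ with the observed run or redraws it independently.

**Evaluating a Consistency Measure.** We want a statistic $S$ of the observed run for which $\Pr(F'<S)\le\alpha$. If a positive prediction is certified whenever $S>0$, then the probability of issuing a certificate that a rerun contradicts is at most $\alpha$. Applying the same construction to $-F$ gives a two-sided interval.

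We use one structural property of training.

**Assumption 1 (Adapter symmetry).** For each $\omega$, the score $F(\Xi,\omega)$ is unchanged by negating any one row of $\Xi$, or by permuting the rows of any one $\Xi_i$.

This can be checked from the training code. For a signed permutation matrix $P$, the map $(B_i,A_i)\mapsto(B_iP^\top,PA_i)$ preserves $B_iA_i$ and the initialization $B_i=0$. It commutes with SGD, momentum, Adam, weight decay and gradient clipping. The assumption places no restriction on the frozen network, the loss or the data.

## 3. A Measure That Certifies Consistency

**Candidate Measure: A Function of the Trained Predictor.** The predictor alone does not determine multiplicity. Take $f(x)=BAx$ on $\mathbb R^2$, with $r\ge2$, trained to convergence by gradient flow on squared loss. Convergence follows because $AA^\top-B^\top B$ is conserved, which keeps both singular values of $A$ bounded below.

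On the examples $(e_1,1)$ and $(e_2,y)$, almost every seed gives $f(x)=x_1+yx_2$. On the first example alone, the second column of $A$ never moves and is independent of $B$. The result is again $x_1+yx_2$, but now with a random, symmetric, nonzero $y$. A rule that sees only $f$, and certifies $e_2$ in all problems of the first kind with $y\ne0$, must also certify it in the second. There a rerun disagrees with probability $1/2$.

A useful certificate must therefore look at training.

### 3.1. Proposed Measure: Seed Stability

For $K\ge1$, let $\mathcal N_K$ be the convex hull of
$$\{Z:|Z|\le1\}\quad\text{and}\quad\Big\{Z:\sum_j|Z_j|\le K\Big\},$$
where the $Z_j$ are the rows of $Z$. The default $K=1$ gives the Euclidean unit ball.

**Definition 1 (Seed stability).** For $t\ge0$ and an integer $k\ge0$,
$$S=\inf\big\{F(\Xi+Z,\tilde\omega):\ Z\in t\mathcal N_K,\ \tilde\omega\text{ differs from }\omega\text{ in at most }k\text{ steps}\big\}.$$

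### 3.2. Theoretical Guarantees on Consistency

**Theorem 1 (Single-run guarantee).** Let Assumption 1 hold, let $t>0$, and suppose that the rerun shares $\omega$. The following hold already for $k=0$.

(i) At every rank, with $K=1$ and $\lambda=\sinh^2(\sqrt2\,t)$,
$$\Pr(F'<S)\le\frac{(1+\lambda)\log(1+\lambda)-\lambda}{\lambda^2}.$$
The right side is below $0.025$ at $t=2.3$.

(ii) At rank $r$, with $K=1$,
$$\Pr(F'<S)\le\Phi(-t)+Cr^{-c}.$$

(iii) At every rank and for every $K\ge1$,
$$\Pr(F'<S)\le\Phi(-t)+CK^{-c}.$$

If the rerun also redraws $\omega$, each bound holds after adding $(1+k^2/T)e^{-k^2/T}$.

**Interpretation.** The theorem allows nonsmooth networks, arbitrarily long training and several basins of attraction. If reruns often reach a different outcome, then a typical observed seed is within constant distance of a seed that reaches that outcome too.

Part (iii) addresses models with many adapters of small rank. To first order, and with $k=0$, the gap $F-S$ is
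$$t\max\Big\{|\nabla F|,\ K\max_j|\nabla_jF|\Big\}.$$
Thus increasing $K$ costs nothing to first order when no row carries more than a fraction $K^{-2}$ of the squared gradient.

Parts (ii) and (iii) rest on the following inequality.

**Theorem 2 (Isoperimetry under adapter symmetry).** Let $\Omega\subset(\mathbb R^d)^N$ be a Borel set invariant under signed permutations of its $N$ rows. Put $\delta=CN^{-c}$. If $\gamma(\Omega)>\delta$, then for all $t\ge0$,
$$\gamma(\Omega+t\mathcal N_1)\ \ge\ \Phi\Big(\Phi^{-1}\big(\gamma(\Omega)-\delta\big)+\sqrt2\,t\Big)-\delta. \tag{1}$$
If $\Omega$ is only invariant under negating each row, and the rows have arbitrary lengths, then (1) holds with $\mathcal N_K$ in place of $\mathcal N_1$ and $\delta=CK^{-c}$.

The factor $\sqrt2$ is optimal. The norm of a high-dimensional Gaussian has asymptotically normal fluctuations of variance $1/2$, so centered balls attain it in the limit. Both theorems are proved in Appendices A and B.

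## 4. Computing the Measure from One Run

Any lower bound on $S$ inherits Theorem 1. Write training as $\theta_{j+1}=U_j(\theta_j)$ for $0\le j<T$, where the state may include optimizer variables and $U_j$ depends on $\omega_j$. Let $F=U_T(\theta_T)$. The map $\Xi\mapsto\theta_0$ is affine, with linear part of norm at most $s$.

For a set $J\subset\{0,\dots,T-1\}$ with $|J|\le k$, define
$$\rho_0^J=Kts,\qquad \rho_{j+1}^J=a_j\rho_j^J+\tfrac12h_j(\rho_j^J)^2+b_j\mathbf 1\{j\in J\}.$$
Here $a_j\ge\|DU_j(\theta_j)\|$. On the ball of radius $\max_J\rho_j^J$ about the observed $\theta_j$, we require that $DU_j$ be $h_j$-Lipschitz and that replacing $\omega_j$ change $U_j$ by at most $b_j$. The last requirement is not needed when $k=0$.

**Proposition 1 (Computable certificate).** Under these local bounds, put $e=\max_J\rho_{T+1}^J-Kts\prod_{j=0}^Ta_j$ and
$$\widehat S=F-t\max\Big\{|\nabla F|,\ K\max_j|\nabla_jF|\Big\}-e.$$
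Then $\widehat S\le S\le\widehat S+2e$.

One reverse pass through training gives $\nabla F$. The recursion is monotone, so the maximum over $J$ takes $O(T(k+1))$ scalar operations by dynamic programming.

**Tightness.** The next assumption is used only to show that the interval is not wastefully wide.

**Assumption 2 (Smooth problem of bounded effective dimension).** The initialization is $A_i=\Xi_i/\sqrt r$. Training takes $T$ gradient steps of size $\eta$ on both factors, with $\omega$ fixed. The step losses and the score depend on the adapters only through $Y=(B_iA_iX_i)_i$, for fixed matrices with $\sum_i|X_i|^2\le1$. As functions of $Y$, they are $C^3$, and their derivatives of orders one to three have operator norm at most $\Lambda$. The constants $T,\eta,\Lambda$ do not depend on $r$. All dimensions may depend on $r$.

For an adapter on frozen representations, the columns of $X_i$ can be the rescaled training and test activations. The embedding dimension may be much larger than the rank.

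**Theorem 3 (Asymptotic exactness).** Let Assumption 2 hold, with $K=1$, $k=0$ and $t>0$ fixed. Let $\sigma_r^2=\operatorname{Var}F$, and suppose that $r\sigma_r\to\infty$ as $r\to\infty$. Then
$$\frac{F-\mathbb EF}{\sigma_r}\Rightarrow N(0,1),\qquad \frac{|\nabla F|^2}{2\sigma_r^2}\to1\ \text{ in probability}.$$
The local bounds can be chosen so that $e=O_P(1/r)$. Both $S$ and $\widehat S$ then equal $F-\sqrt2\,t\sigma_r+o_P(\sigma_r)$, and both failure probabilities tend to $\Phi(-t)$.

**Discussion.** In this regime, one run consistently estimates the Prediction Variance of Hamman et al. (2025) as $\frac12|\nabla F|^2$. The usual first-order formula $|\nabla F|^2$ is wrong by a factor of two, because the leading dependence on the seed is quadratic. Theorem 1 shows that the correspondingly smaller ball stays asymptotically valid even when no expansion of $F$ exists.

The hypotheses of Theorem 3 are met, for example, by one step on the scalar loss $-Y$ with score $Y$ and $X=1$, which gives $F=\eta\chi_r^2/r$. Hence no radius below $\Phi^{-1}(0.975)\approx1.96$ gives 95% coverage at all ranks. The explicit radius $2.3$ is within 18% of this limit.

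**Limitations.** The probabilities are over both runs, not conditional on the observed one. Our exponent $c$ is very small, so Theorem 1(i) is the bound to use at practical ranks. Proposition 1 needs a reverse pass for each test input and certified derivative bounds, which may be costly or loose for large transformers. Unstable training can make the interval uninformative. We do not claim sharpness for minibatch randomness, and we report no experiments.

## A. Proof of the Isoperimetric Inequality

We use three standard facts about Gaussian measure.

**(G1)** For Lipschitz $g$ with values in $[0,1]$, $I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+|\nabla g|^2}$ (Bobkov, 1997).

**(G2)** For Lipschitz $\psi\ge0$, $\mathbb E|\nabla\psi|\ge\int_0^\infty I(\gamma(\psi>s))\,ds$. This is Gaussian isoperimetry combined with the coarea formula.

**(G3)** The operator $\mathcal O=-\Delta+z\cdot\nabla$ multiplies Hermite polynomials of degree $n$ by $n$. It satisfies $\mathbb E[\nabla f\cdot\nabla g]=\mathbb E[f\,\mathcal Og]$ and $|\nabla e^{-s\mathcal O}f|\le\|f\|_\infty/\sqrt{e^{2s}-1}$. A polynomial $P$ of degree at most $n$ satisfies $\|P\|_p\le(p-1)^{n/2}\|P\|_2$ for $p\ge2$.

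Let $\ell$ exceed a sufficiently large absolute constant, and set
$$\varepsilon=\Phi(-\ell),\qquad \tau=\varepsilon^3,\qquad v=\tau^2\,\Phi(-400\ell).$$
Recall that $I'=-\Phi^{-1}$ and $I''=-1/I$. On $[\varepsilon,1-\varepsilon]$ we have $|I'|\le\ell$ and $I\ge\ell\varepsilon$. Also, $I(\varepsilon)\le2\ell\varepsilon$.

**Lemma 1 (One row).** If $g:\mathbb R^d\to[\varepsilon,1-\varepsilon]$ is even and Lipschitz, and $V=\operatorname{Var}g\le v$, then
$$I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+\tfrac12|\nabla g|^2}+C\varepsilon V.$$

*Proof.* Put $m=\mathbb Eg$, $I_0=I(m)$ and $u=g-m$. Define
$$b(u)=I(m)+I'(m)u-I(m+u),\qquad \Gamma=\sqrt{I(g)^2+\tfrac12|\nabla g|^2}-I(g).$$
We must show that $\mathbb Eb(u)\le\mathbb E\Gamma+C\varepsilon V$.

For any vector $w$ with $|w|\le1$, Cauchy–Schwarz and $\sqrt{1-s}\ge1-(s+s^2)/2$ give
$$\Gamma\ge\frac{w\cdot\nabla g}{\sqrt2}-I(g)\frac{|w|^2+|w|^4}{2}. \tag{2}$$

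Let $u_0$ be $u$ clipped to $[-\tau,\tau]$, and let $E=\{|u|>\tau\}$. By Chebyshev's inequality,
$$q:=\gamma(E)\le\Phi(-400\ell)\le\varepsilon^4.$$
At points of $[\varepsilon,1-\varepsilon]$ within $2\tau$ of $m$, the ratio $I/I_0$ lies in $[1-2\varepsilon^2,1+2\varepsilon^2]$.

*Step 1: the gain outside $E$.* Let $V_0=\operatorname{Var}u_0\le V$. Let $W$ be the squared norm of the Hermite components of $u_0$ of degree at least four. Put
$$H=\int_0^\infty e^{-s\mathcal O}(u_0-\mathbb Eu_0)\,ds.$$
Since $u_0$ is even, it has no components of odd degree. Thus (G3) gives
$$|\nabla H|\le\frac{\pi\tau}{2},\qquad \mathbb E[\nabla H\cdot\nabla u_0]=V_0,\qquad \mathbb E|\nabla H|^2\le\frac{V_0}2-\frac W4.$$
On $E^c$, apply (2) with $w=\sqrt2\,\nabla H/I_0$, which has norm at most $3\varepsilon^2$. Since $\nabla u_0=\mathbf 1_{E^c}\nabla g$ almost everywhere,
$$\mathbb E[\Gamma;E^c]\ge\frac{V_0/2+W/4-C\varepsilon^2V}{I_0}. \tag{3}$$

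*Step 2: the gain on $E$.* Put $y=(|u|-\tau)_+$ and
$$\beta(u)=b(u)-b(u_0)-|b'(u_0)|\,y.$$
This function is nonnegative and vanishes on $[-\tau,\tau]$. On either side of that interval, regard it as a function of $y$. Then $\beta'(0)=0$, $\beta''=1/I(m+u)$ and $0\le\beta'\le2\ell$. Consequently,
$$\frac{d}{dy}\big[I(m+u)\beta'^2\big]\le\ell\beta'^2+2\beta'\le4\ell^2\beta',$$
so $I(g)\beta'^2\le4\ell^2\beta$.

Apply (2) with $w$ of length $\beta'/(2\ell)$ in the direction of $\nabla g$. This gives
$$\Gamma\ge\frac{|\nabla(\beta(u))|}{2\sqrt2\,\ell}-\beta(u).$$
For $p\le\Phi(-400\ell)$ we have $I(p)\ge400\ell p$. Since $\beta(u)$ vanishes outside $E$, (G2) yields $\mathbb E|\nabla(\beta(u))|\ge400\ell\,\mathbb E\beta(u)$. Therefore
$$\mathbb E[\Gamma;E]\ge140\,\mathbb E\beta(u). \tag{4}$$

*Step 3: bounding $b$.* We have $|b'(u_0)|\le2\tau/I_0$. If $y\le\tau/16$, then $|b'(u_0)|y\le\tau^2/(8I_0)$. If $y>\tau/16$, convexity of $\beta$ and the bound $\beta''\ge1/(2I_0)$ on $[0,\tau/16]$ give $\beta\ge\tau y/(64I_0)$. In that case $|b'(u_0)|y\le128\beta$. Hence
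$$b(u)\le b(u_0)+\frac{\tau^2}{8I_0}\mathbf 1_E+129\,\beta(u). \tag{5}$$

For the first term, $(\mathbb Eu_0)^2=(\mathbb E(u-u_0))^2\le Vq$. Thus
$$\mathbb Eb(u_0)\le\frac{(1+C\varepsilon^2)\,\mathbb Eu_0^2}{2I_0}\le\frac{V_0/2+C\varepsilon^2V}{I_0}.$$

For the second term, let $P$ be the Hermite projection of $u_0$ onto degrees at most two. Then $\|P\|_4^2\le9V$ and $\|u_0-P\|_2^2=W$. It follows that
$$\tau^2q=\mathbb E[u_0^2;E]\le2W+18V\sqrt q\le2W+18\varepsilon^2V.$$

Taking expectations in (5) now gives
$$\mathbb Eb(u)\le\frac{V_0/2+W/4+C\varepsilon^2V}{I_0}+129\,\mathbb E\beta(u).$$
Compare this with (3) and (4), and use $I_0\ge\varepsilon$. ∎

**Lemma 2 (All rows).** Let $f$ take values in $[\varepsilon,1-\varepsilon]$, be $\varepsilon^{-1}$-Lipschitz, and be even in each row. Let $K\ge\varepsilon^{-2}v^{-1/2}$. Suppose that either

(a) $f$ is invariant under permutations of its $N$ rows and $K=\sqrt N$; or

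(b) $|\nabla_jf|\le1/(\varepsilon K)$ almost everywhere, for every $j$.

Then
$$I(\mathbb Ef)\le\mathbb EI(f)+\frac{\mathbb E|\nabla f|}{\sqrt2}+C\varepsilon.$$

*Proof.* Define
$$f_j=\mathbb E[f\mid\xi_1,\dots,\xi_j],\qquad V_j=\operatorname{Var}(f_j\mid\xi_1,\dots,\xi_{j-1}).$$
Then $\sum_j\mathbb EV_j=\operatorname{Var}f\le1/4$. Let $J=\{j:V_j>v\}$. Set $c_j=1$ for $j\in J$ and $c_j=1/2$ otherwise. Each $c_j$ depends only on earlier rows.

Write $\mathbb E_j$ for expectation over row $j$. By (G1) when $j\in J$, and by Lemma 1 otherwise,
$$I(f_{j-1})\le\mathbb E_j\sqrt{I(f_j)^2+c_j|\nabla_jf_j|^2}+C\varepsilon V_j.$$
Also, $|\nabla_if_{j-1}|\le\mathbb E_j|\nabla_if_j|$ for $i<j$. By convexity of the Euclidean norm, the quantities
$$R_j=\Big(I(f_j)^2+\sum_{i\le j}c_i|\nabla_if_j|^2\Big)^{1/2}$$
satisfy $R_{j-1}\le\mathbb E_jR_j+C\varepsilon V_j$. Taking expectations and summing,
$$I(\mathbb Ef)\le\mathbb EI(f)+\frac{\mathbb E|\nabla f|}{\sqrt2}+\Big(\mathbb E\sum_{j\in J}|\nabla_jf|^2\Big)^{1/2}+C\varepsilon. \tag{6}$$

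In case (a), condition on the first $j-1$ rows. The centered projections of $f$ onto the remaining individual rows are orthogonal and have equal variances. Hence $V_j\le1/(4(N-j+1))$, and $J$ lies in a deterministic set of at most $1/(4v)$ indices. Symmetry also gives $\mathbb E|\nabla_jf|^2\le1/(\varepsilon^2N)$.

In case (b), use $\mathbb E|J|\le1/(4v)$ and the pointwise gradient bound.

In both cases, the third term on the right of (6) is at most $1/(2\varepsilon K\sqrt v)\le\varepsilon$. ∎

*Proof of Theorem 2.* In the permutation-invariant case, put $K=\sqrt N$ and let $D$ be the Euclidean distance to $\Omega$. In the other case, let $D$ be the distance to $\Omega$ in the norm with unit ball $\mathcal N_K$. In both cases $D$ is 1-Lipschitz and inherits the symmetries of $\Omega$. In the second case it also satisfies $|\nabla_jD|\le1/K$.

By enlarging $C$, we may assume that $K$ is large. Take $\ell=c_0\sqrt{\log K}$. Since $\varepsilon^{-2}v^{-1/2}\le e^{C\ell^2}$, a small absolute $c_0$ makes Lemma 2 applicable to
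$$f_s=\varepsilon+(1-2\varepsilon)\min\{1,(s-D)_+/\varepsilon\}.$$

The function $G(s)=\mathbb Ef_s$ is nondecreasing and Lipschitz. For almost every $s$,
$$G'(s)=\frac{1-2\varepsilon}{\varepsilon}\,\gamma(s-\varepsilon<D<s).$$
Thus $\mathbb E|\nabla f_s|\le G'(s)$ and $\mathbb EI(f_s)\le2\ell\varepsilon+\varepsilon G'(s)$. Lemma 2 gives
$$I(G)\le(2^{-1/2}+\varepsilon)G'+C\ell\varepsilon.$$
While $G\in[\sqrt\varepsilon,1-\sqrt\varepsilon]$, we have $I(G)\ge\sqrt\varepsilon$, and therefore
$$(\Phi^{-1}\circ G)'\ge\sqrt2\,(1-\zeta),\qquad \zeta=C\ell\sqrt\varepsilon. \tag{7}$$

Suppose that $p=\gamma(\Omega)\ge\varepsilon+\sqrt\varepsilon$, and put $a=\Phi^{-1}(p-\varepsilon)\ge-\ell$. We have $G(\varepsilon)\ge p-\varepsilon$ and $G(t)\le\varepsilon+\gamma(D<t)$. For $t\ge\varepsilon$, integrating (7) yields
$$\gamma(D<t)\ge\Phi\big(a+\sqrt2(1-\zeta)(t-\varepsilon)\big)-\sqrt\varepsilon-\varepsilon.$$
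Since $\sup_{z\ge0}z\varphi(a+z)\le C\ell$, the right side is at least
$$\Phi(a+\sqrt2t)-C\ell^2\sqrt\varepsilon.$$
For $t<\varepsilon$, the enlargement has measure at least $p$, which also exceeds this quantity. Finally, $\ell^2\sqrt\varepsilon\le CK^{-c}$. This proves both statements after adjusting $c$. ∎

## B. Proof of the Single-Run Guarantee

*Proof of Theorem 1.* First fix $\omega$ and take $k=0$. Increasing $k$ only lowers $S$.

*Reduction to sets.* Suppose that a nonincreasing function $\psi$ satisfies
$$1-\gamma(\Omega+t\mathcal N_K)\le\psi(\gamma(\Omega))$$
for every sublevel set $\Omega_y=\{F\le y\}$. Given $F'=y$, the event $y<S$ implies $\Xi\notin\Omega_y+t\mathcal N_K$. The variable $\gamma(\Omega_{F'})$ is stochastically at least uniform on $[0,1]$. Hence
$$\Pr(F'<S)\le\int_0^1\psi(p)\,dp. \tag{8}$$

*Part (i).* Let $\Omega$ be a sublevel set and let $\Omega'$ be the complement of $\Omega+t\mathcal N_1$. Write $p$ and $q$ for their measures. Both sets are centrally symmetric, and their distance is at least $t$.

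The function $u_s=\cos(s\sqrt{\mathcal O-2})\mathbf 1_\Omega$ solves
$$\partial_s^2u=\Delta u-z\cdot\nabla u+2u$$
with zero initial velocity. This wave equation has unit propagation speed, so $\mathbb E[u_t\mathbf 1_{\Omega'}]=0$. The operator $\cos(t\sqrt{\mathcal O-2})$ multiplies constants by $\cosh(\sqrt2t)$. On even functions of mean zero it has norm at most one, because $\mathcal O\ge2$ there. Thus
$$pq\cosh(\sqrt2t)\le\sqrt{p(1-p)q(1-q)},$$
which gives $q\le(1-p)/(1+\lambda p)$. Integrating in (8) proves (i).

*Parts (ii) and (iii).* For (ii), concatenate the $j$-th rows of all adapters into one row, so that $N=r$. For (iii), keep the rows separate. By Theorem 2, we may take $\psi(p)=1+\delta$ for $p\le\delta$, and
$$\psi(p)=\delta+\Phi\big(-\Phi^{-1}(p-\delta)-\sqrt2t\big)$$
for $p>\delta$. Since $\int\Phi(-z-\sqrt2t)\varphi(z)\,dz=\Phi(-t)$, the right side of (8) is at most $\Phi(-t)+2\delta$.

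*Redrawing $\omega$.* Let $G(\tilde\omega)=\inf_{Z\in t\mathcal N_K}F(\Xi+Z,\tilde\omega)$. Conditioning on $\omega'$, the preceding bounds control $\Pr(F'<G(\omega'))$.

Under a product measure on $T$ coordinates, two sets at Hamming distance at least $k$ have probabilities whose product is at most $e^{-k^2/T}$ (Marton, 1996). Condition on $\Xi$ and repeat the proof of (8) for Hamming balls. This gives
$$\Pr(G(\omega')<S)\le\int_0^1\min\{1,e^{-k^2/T}/p\}\,dp=(1+k^2/T)e^{-k^2/T}.$$
A union bound completes the proof. ∎

## C. Proofs for the Computed Certificate

*Proof of Proposition 1.* Perturb the seed by $Z\in t\mathcal N_K$ and replace the steps in $J$. Let $\delta_j$ be the resulting change of state, with $\delta_{T+1}$ the change of score. Define $z_0=\delta_0$ and $z_{j+1}=DU_j(\theta_j)z_j$.

We have $|\delta_0|\le Kts$. Whenever $|\delta_j|\le\rho_j^J$, Taylor's theorem gives
$$|\delta_{j+1}-DU_j(\theta_j)\delta_j|\le\tfrac12h_j(\rho_j^J)^2+b_j\mathbf 1\{j\in J\}.$$
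By induction,
$$|\delta_j|\le\rho_j^J,\qquad |\delta_j-z_j|\le\rho_j^J-Kts\prod_{i<j}a_i.$$
The change of score is therefore within $e$ of $z_{T+1}=\langle\nabla F,Z\rangle$. The minimum of this linear function over $t\mathcal N_K$ is $-t\max\{|\nabla F|,K\max_j|\nabla_jF|\}$. ∎

*Proof of Theorem 3.* Constants in this proof may depend on $T,\eta,\Lambda$, but not on any dimension.

Let $G_i$ be the gradient of the current loss in $Y_i$. One gradient step is
$$\Theta_i\mapsto(\mathrm{Id}-\eta J_i)\Theta_i,\qquad \Theta_i=\begin{pmatrix}B_i\\(A_iX_i)^\top\end{pmatrix},\qquad J_i=\begin{pmatrix}0&G_i\\X_i^\top X_iG_i^\top&0\end{pmatrix}.$$
The matrix $Y_i$ is an off-diagonal block of $\Theta_i\Theta_i^\top$, so these Gram matrices obey a closed recursion. Initially their only nonzero blocks are
$$Q_i=r^{-1}X_i^\top\Xi_i^\top\Xi_iX_i.$$
Hence $F=\Psi(Q)$, where $Q=(Q_i)_i$.

The tuple $(J_i)_i$ and its first two derivatives in $Y$ are bounded. By the chain rule, $\|D^2\Psi(Q)\|\le C(1+|Q|)^C$. With $\bar Q=\mathbb EQ$, independence of the rows gives $\mathbb E|Q-\bar Q|^2\le3/r$. By (G3), every fixed $L^p$ norm of $|Q-\bar Q|$ is $O(r^{-1/2})$.

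Concatenate the rows across adapters. Let $M$ be the symmetric block-diagonal matrix with blocks $X_i\nabla_{Q_i}\Psi(\bar Q)X_i^\top$. Taylor expansion gives
$$F=\Psi(\bar Q)+\frac1r\sum_{j=1}^r(\xi_j^\top M\xi_j-\operatorname{tr}M)+O_{L^2}(1/r). \tag{9}$$
The middle term has variance $2|M|^2/r$. Since $r\sigma_r\to\infty$, this variance is asymptotic to $\sigma_r^2$. The summands are independent and have bounded kurtosis by (G3). Lyapunov's theorem gives the normal limit.

The gradient of $F$ in $\Xi_i$ is $(2/r)\,\Xi_iX_i\nabla_{Q_i}\Psi(Q)X_i^\top$. Since $\mathbb E\sum_i|\Xi_iX_i|^2\le r$, replacing $Q$ by $\bar Q$ yields
$$\nabla F=\frac2r\,\Xi M+O_P(1/r).$$
Chebyshev's inequality gives $|\Xi M|^2/(r|M|^2)\to1$ in probability. Thus $|\nabla F|^2/(2\sigma_r^2)\to1$.

Finally, apply Proposition 1 to the state $(\Theta_i)_i$, with $s=r^{-1/2}$. The state has norm $O_P(1)$ at every step. The first two derivatives of each step and of the read-out are bounded by a fixed polynomial in that norm. We may therefore take $a_j,h_j=O_P(1)$, which gives $e=O_P(1/r)=o_P(\sigma_r)$.

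Both $S$ and $\widehat S$ now have the stated expansion. Since $(F'-F)/(\sqrt2\sigma_r)\Rightarrow N(0,1)$, their failure probabilities tend to $\Phi(-t)$. ∎
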